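# The Bounded-Noise Gain of the Kernel Least-Mean-Square Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel least-mean-square (KLMS) algorithm is regarded as well posed without a penalty term, because its solution norm is bounded for finite data and its mean resembles a Tikhonov filter. This paper asks for its condition number: if each of the $N$ desired outputs is changed by at most $\varepsilon$, by how many multiples of $\varepsilon$ can a prediction change? The question is answered for independent uniform inputs and periodic Matérn kernels, whose eigenvalues decay as $j^{-\alpha}$. With a fixed step size, the expected gain is $\exp\Theta((\log N)^\beta)$, where $\beta=1/(1+\log_2\alpha)$. It grows faster than every power of $\log N$ and slower than every power of $N$. With step size $N^{-1/\gamma}$, its order is an integer power of $\log N$, which increases at explicit thresholds in $\gamma$. For the Laplace kernel on the circle, the fixed-step gain is $\exp\Theta(\sqrt{\log N})$, whereas that of Tikhonov regularization never exceeds one.**

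***Index Terms*—Kernel methods, least mean square, Lebesgue function, Tikhonov regularization, well-posedness.**

## I. Introduction

A well-posed algorithm depends continuously on its data, and its usefulness depends on the size of the continuity constant. Liu, Pokharel, and Principe [1] argued that the KLMS regularizes itself. They identified its mean solution with a spectral filter resembling Tikhonov's, and they bounded its solution norm through $H^\infty$ theory [2]. The first argument averages out the gradient noise, and the second gives a bound that grows with the data size. Neither determines how strongly a trained filter amplifies bounded errors in the desired signal.

For batch methods this amplification factor is known as the Lebesgue function. It governs the cost of misspecification in kernel methods, and Maran and Szepesvári [3] recently sharpened such guarantees by estimating it for the ridge operator. In adaptive filtering, bounded disturbances are known to cause drift and bursting under poor excitation [4], [5]. For independent inputs, the theory of unregularized online kernel learning is chiefly a mean-square theory [6]–[8]. Li and Hiratani [9] express the online solution as a batch solution with shifted targets. The bounded-noise gain of the KLMS does not seem to have been determined. The $H^\infty$ argument bounds it by $O(\sqrt N)$, and summing root-mean-square estimates cannot give less than order $N^{1/(2\alpha)}$.

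This paper shows that the true gain is far smaller than these bounds, although it is unbounded. The influence of an old sample spreads over the samples that follow it, crosses a long stretch of data through the mean filter, and spreads again over the most recent samples. As long as the mean filter can resolve the two groups, their gains multiply. The gain is therefore roughly squared when the data size is raised to the power $2\alpha$. Both directions of this statement are proved.

The paper is organized as follows. Section II defines the gain and treats arbitrary inputs. Section III derives lower and upper recursions for random inputs, and Section IV solves them. Section V works out two examples, and Section VI concludes.

## II. Formulation of the Problem

### A. Learning Problem Setting

The input space is the torus $U=\mathbb R^d/\mathbb Z^d$, and the kernel is the periodic Matérn kernel

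$$\kappa(u,v)=\sum_{\omega\in\mathbb Z^d}\varsigma_\omega e^{2\pi i\omega\cdot(u-v)},\qquad \varsigma_\omega=c_0(\mu^2+|\omega|^2)^{-s}.\tag{1}$$

Here $\mu>0$, $s>d/2$, and $c_0$ is chosen so that $\kappa(u,u)=1$. Put

$$\alpha=\frac{2s}{d}>1,\qquad \beta=\frac{\log2}{\log(2\alpha)}\in(0,1).$$

Let $\Phi(u)=\kappa(u,\cdot)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the reproducing kernel Hilbert space, and $\|\cdot\|_p$ to $L^p(U)$. Positive constants $c,C$ depend only on the kernel unless stated otherwise.

For a step size $0<\eta<1$, the KLMS is

$$f_0=0,\qquad e_n=y_n-f_{n-1}(u_n),\qquad f_n=f_{n-1}+\eta e_n\Phi(u_n).\tag{2}$$

Its *gain* at a test input $\tilde u$ is

$$\Lambda_N=\max\{|f_N(\tilde u)|:\ |y_1|,\dots,|y_N|\le1\}.\tag{3}$$

By linearity, $\varepsilon\Lambda_N$ is exactly the largest change in the prediction caused by changing each desired output by at most $\varepsilon$.

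Except in Section II-C, the inputs are independent and uniform. By shift invariance the law of $\Lambda_N$ does not depend on $\tilde u$, so $\tilde u$ may also be taken independent and uniform.

### B. Weights of the Kernel LMS

Number the inputs backward: $x_0=\tilde u$ and $x_t=u_{N+1-t}$. Extend them to an infinite independent uniform sequence. Write $\Phi_t=\Phi(x_t)$, and define

$$X_t=I-\eta\,\Phi_t\otimes\Phi_t,\qquad w_{ij}=\eta\langle\Phi_j,X_{j-1}\cdots X_{i+1}\Phi_i\rangle\quad(i<j).$$

With $w_t=w_{0t}$, iterating (2) gives

$$f_N(\tilde u)=\sum_{t=1}^Nw_t\,y_{N+1-t},\qquad \Lambda_N=\sum_{t=1}^N|w_t|.$$

Set $a_0=1$ and $a_t=-w_t$. Then

$$g_n:=X_n\cdots X_1\Phi_0=\sum_{i=0}^na_i\Phi_i,\qquad L(n):=1+E\Lambda_n=\sum_{i=0}^nE|a_i|.\tag{4}$$

Since $\|g_t\|^2=\|g_{t-1}\|^2-(2-\eta)w_t^2/\eta$, we recover the $H^\infty$ estimate

$$\sum_{t\ge1}w_t^2\le\frac{\eta}{2-\eta}\le\eta,\qquad |w_{ij}|\le\eta.\tag{5}$$

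Two further facts will be used. First, $w_{ij}$ depends only on the increments $x_{i+1}-x_i,\dots,x_j-x_{j-1}$, which are independent and uniform. Hence $w_{0k}$ is independent of $(w_{kt})_{t>k}$. Second, expanding $X_k$ gives

$$w_t=w_t^{(k)}-w_kw_{kt},\qquad 0<k<t,\tag{6}$$

where $w_t^{(k)}$ is the weight computed with $X_k$ omitted. It does not depend on $x_k$ and has the law of $w_{t-1}$.

### C. Arbitrary Inputs

The following benchmark is a kernel counterpart of the drift studied in [4], [5].

*Theorem 2.1:* Let $\kappa_0=\min|\kappa|$. Then

$$\frac{\sqrt{(1-\kappa_0^2)\eta(2-\eta)N}-1}{3}\le\sup_{\text{inputs}}\Lambda_N\le\sqrt{\frac{\eta N}{2-\eta}}.$$

*Proof:* The upper bound follows from (5) and the Cauchy–Schwarz inequality.

Choose $z$ with $|\kappa(\tilde u,z)|=\kappa_0$. Let $q_0$ be the positive multiple of $\Phi(\tilde u)-\kappa(\tilde u,z)\Phi(z)$ with squared norm $\eta(2-\eta)N$. While $\|q_{j-1}\|_\infty\ge1$, choose $v_j$ with $\epsilon_j=q_{j-1}(v_j)=\pm1$, and put

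$$q_j=q_{j-1}-\eta\epsilon_j\Phi(v_j).$$

Such a point exists by continuity, because $q_0(z)=0$ and $|q_j(v_j)|<1$. Each step lowers the squared norm by $\eta(2-\eta)$. The process therefore stops at some $n\le N$ with $\|q_n\|_\infty<1$.

Present $N-n$ samples with desired output zero, followed by $v_n,\dots,v_1$. Give $v_j$ the desired output $(q_j-q_n)(v_j)+\epsilon_j$, whose magnitude is at most 3. This sample takes the filter from $q_j-q_n$ to $q_{j-1}-q_n$. Thus $f_N=q_0-q_n$, and $f_N(\tilde u)\ge\|q_0\|\sqrt{1-\kappa_0^2}-1$. ■

## III. Stochastic Analysis of the Kernel LMS Weights

Let $A=EX_t$, and define the mean weight $h_t$ by

$$h_t(u-v)=\eta\langle\Phi(u),A^{t-1}\Phi(v)\rangle,\qquad \hat h_t(\omega)=\eta\varsigma_\omega(1-\eta\varsigma_\omega)^{t-1}.$$

Thus $E[w_t\mid x_0,x_t]=h_t(x_t-x_0)$. Summing $\hat h_t(\omega)$ over $t\le N$ gives $1-(1-\eta\varsigma_\omega)^N$, the regularization function of [1].

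For real $t>0$, put

$$m_t=(\eta t)^{1/\alpha}.$$

This is roughly the number of cells of $U$ that $h_t$ can resolve.

*Proposition 3.1:* For every integer $t\ge1$,

$$\|h_t\|_1\le C/t,\qquad \|h_t\|_\infty\le Cm_t/t.\tag{7}$$

There is a constant $\varrho$ such that, whenever $\eta t\ge1$,

$$\|h_t\|_1\ge c/t,\qquad \int_{|u|>\varrho m_t^{-1/d}}|h_t(u)|\,du\le\tfrac18\|h_t\|_1.\tag{8}$$

The proof is a standard Fourier estimate and is given in the Appendix.

*Remark:* By (8) and the Cauchy–Schwarz inequality, $(Ew_t^2)^{1/2}\ge\|h_t\|_2\ge c\sqrt{m_t}/t$. These terms sum to order $(\eta N)^{1/(2\alpha)}$, which is the limitation of mean-square estimates mentioned in Section I.

The next proposition shows that gains multiply.

*Proposition 3.2:* There is $c_1\in(0,1]$ such that, for integers $n,n'\ge0$ and $t\ge1$ with $(n+1)(n'+1)\le c_1m_t$,

$$E|w_{t+n+n'}|\ge\frac ct\,L(n)L(n').\tag{9}$$

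*Proof:* We first show that large weights do not favor any particular displacement between inputs. For every measurable $S\subset U$,

$$E\sum_{\substack{0\le i,k\le n\\ k\ne i}}|a_i|\,1_S(x_k-x_i)\le3n|S|L(n).\tag{10}$$

If $k>i$, the expected summand is $|S|E|a_i|$. If $0<k<i$, then (5) and (6) give $|a_i|\le|w_i^{(k)}|+|a_k|$. Integrating the first part over $x_k$ and the second over $x_i$ bounds the expected summand by

$$|S|\,(E|a_{i-1}|+E|a_k|).$$

This bound also holds for $k=0$, since $|a_i|\le a_0$. Summation proves (10).

Now let $\tau=t+n+n'$ and $x'_j=x_{\tau-j}$. Let $g'_j,a'_j$ be the quantities (4) formed from the primed inputs. Then

$$w_\tau=\eta\langle g'_{n'},X_{n+t-1}\cdots X_{n+1}g_n\rangle.$$

Averaging over the $t-1$ middle inputs replaces their product by $A^{t-1}$. Moreover, translating all primed inputs together changes neither their law nor the coefficients $a'_j$. Jensen's inequality therefore gives

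$$E|w_\tau|\ge E\Big\|\sum_{i\le n,\ j\le n'}a_ia'_j\,h_t(\cdot+z_{ij})\Big\|_1,\qquad z_{ij}=x'_j-x_i.\tag{11}$$

Put $\delta=\varrho m_t^{-1/d}$. Call $(i,j)$ *crowded* if $|z_{ij}-z_{kl}|\le2\delta$ for some $(k,l)\ne(i,j)$. This means that $x_k-x_i$ lies within $2\delta$ of $x'_l-x'_j$.

For pairs with $k\ne i$, condition on the primed inputs and apply (10) for each $j,l$. Pairs with $l\ne j$ are symmetric. It follows that

$$E\sum_{\text{crowded}}|a_ia'_j|\le6(n+1)(n'+1)(4\delta)^dL(n)L(n')\le\tfrac12L(n)L(n'),$$

provided $c_1$ is small enough.

Split $h_t$ into its parts inside and outside the ball of radius $\delta$. The inner part belonging to an uncrowded pair overlaps no other inner part. By (8), the norm in (11) is at least

$$\|h_t\|_1\Big(\tfrac78\sum_{\text{uncrowded}}|a_ia'_j|-\tfrac18\sum_{\text{all}}|a_ia'_j|\Big).$$

Its expectation is at least $\frac5{16}\|h_t\|_1L(n)L(n')$, which proves (9). ■

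For the reverse direction, large weights are measured by their magnitude and small weights by their square. For real $n>0$, define

$$\phi_n(z)=\min(|z|,nz^2),$$

$$K(n)=\sum_{i\ge0}E\phi_n(a_i),\qquad K_2(n)=\sum_{i,j\ge0}E\phi_n(a_ia'_j),$$

where $(a'_j)$ is an independent copy of $(a_i)$. All three are nondecreasing in $n$, and multiplying $n$ by $p\ge1$ multiplies each by at most $p$. From (5) and $|z|\le\phi_n(z)+1/n$,

$$K(n)\le1+\eta n,\qquad K_2(n)\le4n,\qquad L(N)\le K(N)+1.\tag{12}$$

*Proposition 3.3:* Let $\xi$ be uniform on $U$ and independent of both sequences. Then

$$E\phi_n(w_t)\le\frac Ct\sum_{\substack{i+j+b=t\\ i,j\ge0,\ b\ge1}}b\,E\phi_n\big(a_ia'_jh_b(\xi)\big).\tag{13}$$

*Proof:* We use an inequality of von Bahr–Esseen type [10]. If $Y_0,\dots,Y_k$ are bounded and adapted, and $E_{i-1}$ denotes conditional expectation given the past, then

$$E\phi_n\Big(Y_0+\sum_{i=1}^k(Y_i-E_{i-1}Y_i)\Big)\le32\sum_{i=0}^kE\phi_n(Y_i).\tag{14}$$

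To verify it, let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(z)=\max(-1,\min(1,nz))$. It satisfies $\phi_n/2\le\psi\le\phi_n$ and

$$\psi(z+y)\le\psi(z)+\psi'(z)y+4\psi(y),\qquad \psi(z-y)\le2\psi(z)+2\psi(y).$$

The second inequality and Jensen's inequality give $E\psi(Y_i-E_{i-1}Y_i)\le4E\psi(Y_i)$. Iterating the first, whose linear term has mean zero, proves (14).

Since $g_i=g_{i-1}+a_i\Phi_i$ and $E_{i-1}g_i=Ag_{i-1}$,

$$g_k=A^k\Phi_0+\sum_{i=1}^kA^{k-i}\big(a_i\Phi_i-E_{i-1}[a_i\Phi_i]\big).$$

Hence, for every fixed vector $v$,

$$E\phi_n(\langle v,g_k\rangle)\le32\sum_{i=0}^kE\phi_n\big(a_i\langle v,A^{k-i}\Phi_i\rangle\big).\tag{15}$$

Let $x'_j=x_{t-j}$. For each $0\le k<t$ we have $w_t=\eta\langle g'_{t-1-k},g_k\rangle$, and these two vectors are independent. Apply (15) to each in turn, conditionally on the inputs of the other:

$$E\phi_n(w_t)\le32^2\sum_{i\le k}\ \sum_{j\le t-1-k}E\phi_n\big(a_ia'_jh_{t-i-j}(x'_j-x_i)\big).$$

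By shift invariance, $x'_j-x_i$ is uniform and independent of $(a_i,a'_j)$. Finally, average over the $t$ choices of $k$. The pair $(i,j)$ occurs for exactly $b=t-i-j$ of them. ■

*Remark:* The factor $b/t$ expresses the "one big jump" principle of heavy-tailed renewal theory [11].

*Proposition 3.4:* Let $\eta n\ge1$ and $m=m_n$. For every integer $J\ge1$,

$$K(n)\le C\log(2\eta n)\sum_{r=1}^JK(m^{r/J})\,K(m^{(J+1-r)/J}).\tag{16}$$

*Proof:* For any $p>0$, the identity $\phi_p(zy)=|y|\phi_{p|y|}(z)$ and (7) give

$$b\,E_\xi\phi_p(zh_b(\xi))\le C\phi_{pm_b/b}(z).$$

Sum (13) over a block $T\le t<2T$, where $T$ is a power of two:

$$\sum_{T\le t<2T}E\phi_p(w_t)\le\frac CT\sum_{b<2T}K_2(pm_b/b)\le CK_2(pm_T/T).\tag{17}$$

The last step uses $m_b/b=(m_T/T)(T/b)^{1-1/\alpha}$ and

$$\sum_{b<2T}\max\big(1,(T/b)^{1-1/\alpha}\big)\le CT.$$

The blocks contribute to $K(n)$ as follows.

1. Those with $T<1/\eta$ contribute at most 2 in total, by (5).
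2. For $1/\eta\le T\le n$, use $\phi_n\le\phi_T+1/T$ and (17) with $p=T$. Each block contributes at most $1+CK_2(m)$.
3. For $T>n$, use (17) with $p=n$. The arguments $m(n/T)^{1-1/\alpha}$ decrease geometrically. At most $C\log(2m)$ of them exceed one, and by (12) the others contribute at most $C$ in total.

Since $K_2(m)\ge1$, we obtain $K(n)\le C\log(2\eta n)K_2(m)$.

It remains to separate the two factors in $K_2$. For $0<|z|,|z'|\le1$ and $p=\min(m,1/|z|)$, direct substitution gives

$$\phi_m(zz')=\phi_p(z)\,\phi_{m/p}(z').$$

Choose $r\in\{1,\dots,J\}$ with $m^{(r-1)/J}\le p\le m^{r/J}$. The right side is at most $\phi_{m^{r/J}}(z)\,\phi_{m^{(J+1-r)/J}}(z')$. Bound this by its sum over $r$, substitute $z=a_i$ and $z'=a'_j$, and use independence. ■

## IV. Gain of the Kernel LMS With Random Inputs

The recursions (9) and (16) have the same form, and together they give the main result.

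*Theorem 4.1:* Fix $0<\eta<1$. There is $c_\eta>0$ such that, for all sufficiently large $N$,

$$\exp\big(c_\eta(\log N)^\beta\big)\le E\Lambda_N\le\exp\big(C(\log N)^\beta\big).\tag{18}$$

The constant $C$ does not depend on $\eta$.

*Proof:* Taking $n=n'=0$ in (9) shows that $L(N)\to\infty$. Next take $n=n'$ and sum (9) over $T\le t<2T$, where

$$T=T(n)=\big\lceil\eta^{-1}((n+1)^2/c_1)^\alpha\big\rceil.$$

For some $c_2\in(0,1]$ this gives

$$L(2T(n)+2n)\ge c_2L(n)^2.$$

Choose $n_0\ge2$ with $c_2L(n_0)\ge e$, and set $n_{j+1}=2T(n_j)+2n_j$. Then

$$\log(c_2L(n_j))\ge2^j,\qquad \log n_j\le C_\eta(2\alpha)^j.$$

Since $(2\alpha)^\beta=2$ and $L$ is nondecreasing, the lower bound follows.

For the upper bound, put $F(v)=\max(0,\log(K(e^v)/4))$ for $v\ge0$. By (12), $F(v)=0$ if $v\le1$ or $\eta e^v\le1$. Otherwise apply (16) with $n=e^v$ and $J=\lceil v\rceil$. Because $m^{1/J}\le e$, lowering the second exponent by $1/J$ costs at most a factor $e$. Hence

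$$F(v)\le C\log(1+v)+\sup_{\substack{v_1,v_2\ge0\\ v_1+v_2\le v/\alpha}}\big[F(v_1)+F(v_2)\big].\tag{19}$$

Consider

$$G(v)=\sum_{j\ge0}2^j\log\big(1+v(2\alpha)^{-j}\big).$$

This function is finite, increasing and concave. Whenever $v_1+v_2\le v/\alpha$,

$$G(v_1)+G(v_2)\le2G\Big(\frac v{2\alpha}\Big)=G(v)-\log(1+v).$$

Induction over the intervals $[0,\alpha^j]$ in (19) gives $F\le CG$. Writing $z_j=v(2\alpha)^{-j}$, we have

$$G(v)=v^\beta\sum_{j\ge0}z_j^{-\beta}\log(1+z_j)\le Cv^\beta,$$

because the $z_j$ form a geometric sequence and $0<\beta<1$. Now (12) completes the proof. ■

The step size serves as the regularization parameter in [1], so it is natural to choose it according to the data size. Define

$$\sigma_0=0,\qquad \sigma_k=\sum_{j=1}^k\alpha^{\lfloor\log_2j\rfloor}.$$

The first positive thresholds are $1$, $1+\alpha$, $1+2\alpha$ and $1+2\alpha+\alpha^2$.

*Theorem 4.2:* Let $k\ge1$ and $\sigma_k<\gamma<\sigma_{k+1}$. If the KLMS is trained on $N$ samples with $\eta=N^{-1/\gamma}$, then

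$$E\Lambda_N=\Theta\big((\log N)^k\big),\tag{20}$$

with constants depending on $\gamma$ and the kernel.

*Proof:* Give a node at depth $r$ of a binary tree the cost $\alpha^r$. At most $2^r$ nodes have depth $r$, so $\sigma_k$ is the least cost of a tree with $k$ nodes. Removing the root shows that

$$\sigma_k=1+\alpha\min_{i+j=k-1}(\sigma_i+\sigma_j).\tag{21}$$

Let $\ell=\log(1/\eta)$, and round the arguments of $L$ down. We prove by induction on $k\ge0$ that, for fixed $\gamma$ and $\eta\to0$,

$$\gamma>\sigma_k\ \Rightarrow\ L(\eta^{-\gamma})\ge c_\gamma\ell^k,\qquad\quad 0\le\gamma<\sigma_{k+1}\ \Rightarrow\ K(\eta^{-\gamma})\le C_\gamma\ell^k.$$

The first claim is trivial for $k=0$. The second follows from (12) whenever $\gamma\le1$, which covers $k=0$.

For the first claim with $k\ge1$, take $i,j$ attaining (21). Choose $\gamma'>\sigma_i$ and $\gamma''>\sigma_j$ such that $\theta=1+\alpha(\gamma'+\gamma'')<\gamma$. Proposition 3.2 applies to $n=\lfloor\eta^{-\gamma'}\rfloor$ and $n'=\lfloor\eta^{-\gamma''}\rfloor$ whenever

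$$C\eta^{-\theta}\le t\le\tfrac12\eta^{-\gamma}.$$

For small $\eta$ we also have $t+n+n'\le\eta^{-\gamma}$. The sum of $1/t$ over this range has order $\ell$, so (9) gives $L(\eta^{-\gamma})\ge c_\gamma\ell^{1+i+j}=c_\gamma\ell^k$.

For the second claim with $\gamma>1$, fix $J$ so large that

$$1+(\gamma-1)(1+1/J)<\sigma_{k+1}.$$

Each term of (16) then has the form $K(\eta^{-\gamma'})K(\eta^{-\gamma''})$ with $1+\alpha(\gamma'+\gamma'')<\sigma_{k+1}$. Define $i,j$ by $\sigma_i\le\gamma'<\sigma_{i+1}$ and $\sigma_j\le\gamma''<\sigma_{j+1}$. By (21), $\sigma_{i+j+1}<\sigma_{k+1}$, so $i+j\le k-1$. By induction the term is $O(\ell^{k-1})$, and the prefactor in (16) is $O(\ell)$.

The two claims and (12) yield (20). ■

The next theorem shows that the growth is not caused by rare input sequences and is not confined to one test point. It also shows what the worst perturbation must depend on.

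*Theorem 4.3:* Let $0<\eta<1$.

1. The gain satisfies
$$\operatorname{Var}\Lambda_N\le\frac{\eta}{2(1-\eta)}L(N)^2.$$
2. Let $\Gamma_N$ be the maximum of $|\int f_N|$ over $|y_n|\le1$. Then
$$\tfrac12\eta\varsigma_0L(N-1)\le E\Gamma_N\le E\Lambda_N.$$
3. If $|y_n|\le1$ and each $y_n$ depends only on $u_1,\dots,u_n$, then
$$(E\|f_N\|_2^2)^{1/2}\le C_\eta\log(2N).$$

*Proof:* 1) Fix $x_0$. The Efron–Stein inequality [12, Th. 3.1] states that a square-integrable function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_kE(Z-Z_k)^2$, for any square-integrable functions $Z_k$ of the variables other than the $k$th. By (6), deleting $x_k$ changes $\Lambda_N$ by at most

$$|w_k|\Big(1+\sum_{k<t\le N}|w_{kt}|\Big).$$

The two factors are independent, and the second has the law of $1+\Lambda_{N-k}$. By (5),

$$\operatorname{Var}\Lambda_N\le\frac\eta{2-\eta}\big(\operatorname{Var}\Lambda_N+L(N)^2\big),$$

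which rearranges to the claim.

2) The upper bound follows by integrating (3) over $\tilde u$. The function $\bar\Phi=\int\Phi(u)\,du$ is the constant $\varsigma_0$, and

$$\Gamma_N=\eta\sum_{t=1}^N|\langle\Phi_t,X_{t-1}\cdots X_1\bar\Phi\rangle|.$$

Insert $X_1\bar\Phi=\bar\Phi-\eta\varsigma_0\Phi_1$ in the terms with $t\ge2$. The triangle inequality gives $E\Gamma_N\ge\eta\varsigma_0L(N-1)-E\Gamma_{N-1}$, and $E\Gamma_{N-1}\le E\Gamma_N$.

3) Let $E_{n-1}$ now denote conditioning on $u_1,\dots,u_{n-1}$. Expanding (2) around $A$ gives

$$f_N=\sum_{n=1}^NE_{n-1}\big[y_nh_{N-n+1}(\cdot-u_n)\big]+\sum_{n=1}^N(I-E_{n-1})\big[e_nh_{N-n+1}(\cdot-u_n)\big].$$

By (7), the first sum is bounded pointwise by $C\log(2N)$. The second has orthogonal terms. Put $V^2=\max_{n\le N}E\|f_n\|_2^2$. Then $Ee_n^2\le(1+V)^2$, while $\sum_t\|h_t\|_2^2\le\eta/(2-\eta)$ by (5) and Jensen's inequality. Applying the expansion at every time up to $N$ yields

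$$V\le C\log(2N)+\sqrt{\frac{\eta}{2-\eta}}\,(1+V).$$

The square root is less than one, which proves the claim. ■

*Remark:* Under Theorem 4.2, part 1 implies that $\Lambda_N/E\Lambda_N\to1$ in probability. For fixed $\eta$, the Paley–Zygmund and Markov inequalities give $L(N)^{1/2}\le1+\Lambda_N\le L(N)^2$ with probability at least $(2-2\eta)/(2-\eta)-o(1)$. For $\eta=0.1$, a value used in [1], this constant exceeds $0.94$. By part 2, the lower bound in (18) also holds for the expected worst-case $L^2$ norm of the solution.

## V. Examples

### A. Laplace Kernel on the Circle

For $d=s=1$, the kernel (1) is the periodized Laplace kernel. Here $\alpha=2$ and $\beta=1/2$, and the thresholds are $1,3,5,9,13,17,\dots$.

The regularization network minimizes $\sum_n(y_n-f(u_n))^2+\lambda\|f\|^2$, where

$$\|f\|^2=c_0^{-1}\int\Big(\mu^2f^2+\frac{f'^2}{4\pi^2}\Big).$$

If $|y_n|\le1$, clipping $f$ to $[-1,1]$ increases neither term. The unique minimizer is therefore bounded by one. Table I compares the two algorithms.

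**TABLE I. Gain for the Laplace kernel on the circle**

| Algorithm | Inputs | Gain (expected, for random inputs) |
|---|---|---|
| Regularization network, any $\lambda>0$ | arbitrary | at most $1$ |
| KLMS, $\eta=N^{-1/2}$ | uniform | $\Theta(\log N)$ |
| KLMS, $\eta=N^{-1/4}$ | uniform | $\Theta(\log^2N)$ |
| KLMS, $\eta=N^{-1/6}$ | uniform | $\Theta(\log^3N)$ |
| KLMS, fixed $\eta$ | uniform | $\exp\Theta(\sqrt{\log N})$ |
| KLMS, fixed $\eta$ | worst case | $\Theta(\sqrt N)$ |

### B. Gaussian Kernel

Proposition 3.3 holds for every continuous normalized shift-invariant kernel on $U$, since its proof does not use (7). Take $n=1$, so that $\phi_1(z)=z^2$ for all arguments in (13). Summation gives

$$\sum_{t\le N}t\,Ew_t^2\le C\sum_{b\le N}b\|h_b\|_2^2\le CD_N,\qquad D_N=\sum_\omega\min(1,\eta N\varsigma_\omega)^2.$$

By the Cauchy–Schwarz inequality, $E\Lambda_N\le C\sqrt{D_N\log(2N)}$. For the periodized Gaussian kernel $D_N=O((\log N)^{d/2})$, so

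$$E\Lambda_N=O\big((\log N)^{(d+2)/4}\big).$$

At a fixed step size, the Gaussian filter is thus eventually better conditioned than every Matérn filter.

Its gain is nevertheless unbounded. We have $E|w_t|\ge\hat h_t(\omega)$ for every $\omega$. Each small positive eigenvalue therefore contributes at least a constant to the sum over $1/(\eta\varsigma_\omega)\le t\le2/(\eta\varsigma_\omega)$. Every kernel of infinite rank has infinitely many disjoint windows of this form.

## VI. Discussion and Conclusion

The self-regularization proposed in [1] is strong enough to keep the bounded-noise gain below every power of $N$ when the inputs are random. It is still weaker than Tikhonov regularization. The mean weights account for only one factor of $\log N$. The remaining growth comes from the randomness of the updates, and the step size controls it: each threshold in Theorem 4.2 admits one more logarithmic factor, and a fixed step size leads to the exponent $\beta$.

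As in the deterministic theory of ill-posed problems, the perturbation in (3) may depend on all the inputs. This is the situation when the labels of a stored training set are corrupted. Theorem 4.3 shows that perturbations chosen without knowledge of later inputs have only a logarithmic effect in root mean square.

The results concern shift-invariant kernels with uniform inputs, and the upper bounds concern a test input chosen independently of the data. Other input distributions, the supremum over test inputs, the constants in (18), and the threshold cases $\gamma=\sigma_k$ are not settled here.

## Appendix

*Proof of Proposition 3.1:* If $\eta t\le1$, then $\|h_t\|_\infty\le\eta\le\min(1,m_t)/t$, which gives (7).

Suppose $\eta t\ge1$ and write $m=m_t$. For $\zeta\in\mathbb R^d$, put

$$r=(\mu^2m^{-2/d}+|\zeta|^2)^{1/2},\qquad p=c_0r^{-2s},\qquad Q(\zeta)=p(1-p/t)^{t-1}.$$

Then $\hat h_t(\omega)=t^{-1}Q(m^{-1/d}\omega)$, and $0<p/t\le\varsigma_0<1$.

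The $j$th derivative of $(1-p/t)^{t-1}$ with respect to $p$ has magnitude at most $(1-\varsigma_0)^{-j-1}e^{-p}$. Also $|\partial^\nu p|\le Cp\,r^{-|\nu|}$. For $|\nu|\le d+1$, the chain rule therefore gives

$$|\partial^\nu Q(\zeta)|\le Cr^{-|\nu|}pe^{-p/2}\le C(1+|\zeta|)^{-2s}.$$

Since $2s>d$, these derivatives are integrable uniformly in $\eta$ and $t$. The inverse Fourier transform thus satisfies $|\check Q(z)|\le C(1+|z|)^{-d-1}$. By Poisson summation,

$$h_t(u)=\frac mt\sum_{k\in\mathbb Z^d}\check Q\big(m^{1/d}(u+k)\big).$$

This proves (7) and bounds the integral in (8) by $C/(\varrho t)$.

Finally, take the least $j\ge0$ for which $\omega=(j,0,\dots,0)$ satisfies $\eta t\varsigma_\omega\le1$. Consecutive eigenvalues along this axis have bounded ratios, and $\eta t\varsigma_0\ge\varsigma_0$. Hence $\eta t\varsigma_\omega\ge c$, and

$$\|h_t\|_1\ge\hat h_t(\omega)\ge\frac ct\Big(1-\frac1t\Big)^{t-1}\ge\frac c{et}.$$

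A sufficiently large $\varrho$ now gives (8). ■
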